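\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Greedy Load Management in Two-Node Anycast CDNs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an anycast-based Content Distribution Network (CDN), traffic admitted by one node may land on another. A node can therefore remain overloaded after shedding all the traffic that it controls. Sinha, Mani, Liu, Flavel and Maltz showed that their model of a greedy load-management heuristic has no periodic orbit on two nodes. For equal capacities, they also showed that it avoids such overload when both self-correlations exceed one half, or when the arrival rates are small enough. Their proof uses Dulac's criterion and linearization at four fixed points. In this paper, we prove the theorem from the sign of one derivative and one chain of inequalities, using only calculus and the existence and uniqueness of solutions. The proof also shows that every trajectory converges. As in the original model, the arrival rates are constant, and the overload statements concern initial admission probabilities strictly between zero and one. Finally, we show that the overload statements, as originally printed, can fail for unequal capacities, and we give the exact two-node criterion that replaces them.
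\end{abstract}

\section{Introduction}

A layered anycast CDN, such as \emph{FastRoute} \cite{fastroute}, pairs each proxy with a DNS-server. The DNS-server either admits a request to the layer of proxies or diverts it to a distant data-center. Under the \emph{greedy heuristic}, it admits less while its own proxy is overloaded, and more while that proxy has spare capacity. It cannot choose which proxy receives an admitted request. Hence a node may divert everything and still be swamped by the traffic that others admit. This is called a \emph{locally uncontrollable overload}.

Sinha \emph{et al.} \cite{sinha}, \cite{sinha2} model the heuristic by a non-linear differential equation. Their principal result about it \cite[Theorem 4.3]{sinha} rules out periodic orbits in a two-node system and gives two conditions that prevent uncontrollable overload. That theorem is our subject. (They also propose a dual algorithm, whose convergence they obtain from standard subgradient results. We do not revisit it.) Their proof excludes periodic orbits by Dulac's criterion, which rests on Green's theorem. It then computes the Jacobian, appeals to the Hartman--Grobman theorem, and examines the eigenvalues at four boundary fixed points. It does not show that the steady state exists.

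The closest other work is in population dynamics. The two-node system is \emph{competitive}, and bounded solutions of planar competitive systems are known to be eventually monotone. See Hirsch \cite{hirsch}, the books \cite{hs}, \cite{smith}, and \cite{sontag} for a recent application. The usual proof follows the velocity vector through the four quadrants and shows that two of them trap it. Our argument against oscillation compresses this classical idea into a statement about one scalar function, and we claim no novelty for the underlying principle. Likewise, bounding each competitor by its own carrying capacity is a familiar device for Lotka--Volterra systems \cite{gopalsamy}, \cite{hou}. A different route to convergence is taken by Panageas and Piliouras \cite{pp} for the related replicator dynamics of linear congestion games. It needs a potential, followed by a second, local Lyapunov function. Our proof invokes none of these results.

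The paper contributes the following:
\begin{itemize}
\item In Section \ref{sec:example}, we settle how the theorem must be read. Its statement in \cite{sinha} names two capacities $T_1,T_2$, whereas the proof of its overload assertions uses a common capacity $T$. An example shows that both assertions are false without this restriction.
\item In Section \ref{sec:main}, we give the short proof: of the absence of oscillation for all parameters, and of the two overload assertions for a common capacity. It needs no planar topology, Lyapunov function, linearization or list of fixed points, and it also establishes that the steady state exists.
\item In Section \ref{sec:exact}, we determine exactly when a two-node system with arbitrary capacities is locally controllable. This supplement is not used in the short proof.
\end{itemize}

\section{System Model}\label{sec:model}

We use the model of \cite{sinha} with two nodes. Throughout, $i$ denotes either node and $j$ denotes the other one.

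\emph{Nodes and loads:} Node $i$ has a constant DNS-query arrival rate $A_i\geq 0$ and a capacity, or \emph{threshold}, $T_i>0$. It admits a fraction $x_i(t)\in[0,1]$ of its arrivals. An admitted request reaches its own proxy with probability $C_{ii}$ (the \emph{self-correlation}) and the other proxy with probability $C_{ij}=1-C_{ii}$. We write
\begin{equation*}
\bm{C}=\begin{pmatrix}\alpha & 1-\alpha\\ 1-\beta & \beta\end{pmatrix},\qquad \alpha,\beta\in[0,1].
\end{equation*}
The load $S_i$ and the \emph{excess load} $e_i$ at proxy $i$ are
\begin{equation}\label{load}
S_i=C_{ii}A_ix_i+C_{ji}A_jx_j,\qquad e_i=S_i-T_i.
\end{equation}

\emph{Control law:} For a sensitivity parameter $\kappa>0$, the greedy heuristic is
\begin{equation}\label{ode}
\dot{x}_i=-\kappa\,x_i(1-x_i)\,e_i,\qquad i=1,2.
\end{equation}
The right-hand side is a polynomial, so solutions exist locally and are unique. In particular, a coordinate that ever equals $0$ or $1$ is constant. Thus solutions starting in $[0,1]^2$ stay there and exist for all time, and those starting in $(0,1)^2$ stay in $(0,1)^2$. For the latter, \eqref{ode} can be written as
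\begin{equation}\label{logit}
\frac{d}{dt}\log\frac{x_i}{1-x_i}=-\kappa\,e_i.
\end{equation}
This separation of variables also appears in \cite[Theorem 4.2]{sinha}, where it is used to average the load over a period.

\emph{Local controllability:} Node $i$ undergoes a \emph{locally uncontrollable overload} if $x_i(\infty)=0$ and $S_i(\infty)>T_i$, where the argument $\infty$ denotes the limit as $t\to\infty$. The system is \emph{locally controllable} if this happens at neither node, for every $\bm{x}(0)\in(0,1)^2$. Interior initial states are also assumed in \cite[Theorem 4.1]{sinha}. Some such restriction is necessary, since each corner of the square is a fixed point however heavy its load.

\section{Analysis of the Two-Node System}

\subsection{Unequal Thresholds: An Example}\label{sec:example}

As printed, \cite[Theorem 4.3]{sinha} asserts local controllability in two cases. The first is $\alpha,\beta>\frac12$. The second is $\alpha,\beta<\frac12$ with $A_1<T_1/(1-\alpha)$ and $A_2<T_2/(1-\beta)$. Take
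\begin{equation*}
(A_1,A_2)=(1,8),\qquad (T_1,T_2)=(1,10).
\end{equation*}
The choice $\alpha=\beta=\frac34$ falls in the first case, and $\alpha=\beta=\frac14$ falls in the second. For either choice $S_2\leq A_1+A_2=9$, so $e_2\leq-1$, and \eqref{logit} drives $x_2$ to $1$ from every interior state. Consequently
\begin{equation*}
\liminf_{t\to\infty}S_1(t)\geq 8(1-\beta)\geq 2>T_1,
\end{equation*}
and \eqref{logit} drives $x_1$ to $0$. Node $1$ undergoes a locally uncontrollable overload. Both assertions must therefore be read with the common threshold that is used in their proof in \cite{sinha}.

\subsection{Avoiding Oscillation and Overload}\label{sec:main}

The following theorem contains all three parts of \cite[Theorem 4.3]{sinha}, with the common threshold made explicit.

\begin{theorem}\label{main}
The system \eqref{ode} has the following properties.\\
1) For all $\bm{A},\bm{C},\bm{T}$ and every $\bm{x}(0)\in[0,1]^2$, the trajectory converges. In particular, there is no non-constant periodic orbit.\\
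2) If $T_1=T_2=T$ and $\alpha,\beta>\frac12$, then the system is locally controllable, whatever the rates $A_1,A_2$.\\
3) If $T_1=T_2=T$ and $\alpha,\beta<\frac12$, then the system is locally controllable whenever $A_1<\frac{T}{1-\alpha}$ and $A_2<\frac{T}{1-\beta}$.\\
Moreover, under the hypotheses of 2) or 3), every trajectory starting in $(0,1)^2$ has $x_i(\infty)>0$ and $S_i(\infty)\leq T$ at both nodes.
\end{theorem}
\begin{IEEEproof}
Part 1) holds because the product $e_1e_2$ can cross zero only downwards. Parts 2) and 3) follow from comparing the two loads when only one node admits traffic. The complete argument is in Appendix \ref{pf:main}.
\end{IEEEproof}

\paragraph*{Discussion} The proof explains why the arrival rates play no role in part 2). Suppose that one node has shut itself off. All the remaining traffic is admitted by its partner, which keeps the larger share and holds that share within capacity. The smaller share is then below capacity, so the first node would start admitting again.

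\subsection{The Exact Controllability Region}\label{sec:exact}

The same comparison of loads applies to arbitrary thresholds, and the condition it yields is sharp.

\begin{theorem}\label{exact}
In the two-node system \eqref{ode}, node $i$ undergoes a locally uncontrollable overload for some $\bm{x}(0)\in(0,1)^2$ if and only if
\begin{equation}\label{crit}
C_{ji}A_j>T_i\qquad\text{and}\qquad \frac{C_{ji}}{T_i}>\frac{C_{jj}}{T_j}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix \ref{pf:exact}.
\end{IEEEproof}

\paragraph*{Consequences} The first inequality in \eqref{crit} holds for large $A_j$ whenever the second does. Hence the system is locally controllable for \emph{all} arrival rates exactly when
\begin{equation*}
\alpha\geq\frac{T_1}{T_1+T_2}\qquad\text{and}\qquad\beta\geq\frac{T_2}{T_1+T_2}.
\end{equation*}
This is the general form of part 2). The printed form of part 3) becomes true for arbitrary thresholds once $T_1$ and $T_2$ are interchanged, that is, for $A_1<T_2/(1-\alpha)$ and $A_2<T_1/(1-\beta)$. It then agrees with the stability polytope of \cite[Eqn. (28)]{sinha}.

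\section{Conclusion}

We have reduced the two-node theorem of Sinha \emph{et al.} to two observations: the product of the excess loads changes sign at most once, and a node that has shut itself off receives a fixed share of its partner's traffic. The first gives convergence for all parameters. The second gives both overload assertions for a common threshold, and leads to the exact criterion for unequal thresholds. Both observations rely on each node having a single partner. The extension to larger systems, raised in \cite{sinha}, is not addressed here.

\begin{thebibliography}{10}
\bibitem{fastroute} A. Flavel, P. Mani, D. A. Maltz, N. Holt, J. Liu, Y. Chen, and O. Surmachev, ``FastRoute: A scalable load-aware anycast routing architecture for modern CDNs,'' in \emph{Proc. USENIX NSDI}, 2015.
\bibitem{sinha} A. Sinha, P. Mani, J. Liu, A. Flavel, and D. A. Maltz, ``Distributed load management in anycast-based CDNs,'' in \emph{Proc. 53rd Allerton Conference}, 2015, arXiv:1509.08194.
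\bibitem{sinha2} A. Sinha, P. Mani, J. Liu, A. Flavel, and D. Maltz, ``Distributed load management algorithms in anycast-based CDNs,'' \emph{Computer Networks}, 2017, arXiv:1603.00406.
\bibitem{hirsch} M. W. Hirsch, ``Systems of differential equations which are competitive or cooperative. I. Limit sets,'' \emph{SIAM J. Math. Anal.}, vol. 13, no. 2, pp. 167--179, 1982.
\bibitem{hs} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{smith} H. L. Smith, \emph{Monotone Dynamical Systems: An Introduction to the Theory of Competitive and Cooperative Systems}. American Mathematical Society, 1995.
\bibitem{sontag} E. D. Sontag, ``A note on bistability of a two-gene competitive system,'' arXiv:2609.27270, 2026.
\bibitem{gopalsamy} K. Gopalsamy, \emph{Stability and Oscillations in Delay Differential Equations of Population Dynamics}. Kluwer, 1992.
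\bibitem{hou} Z. Hou, ``Global attractor in competitive Lotka--Volterra systems,'' arXiv:0711.3385, 2007.
\bibitem{pp} I. Panageas and G. Piliouras, ``Average case performance of replicator dynamics in potential games via computing regions of attraction,'' arXiv:1403.3885, 2014.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}\label{pf:main}
\begin{IEEEproof}
\textbf{Part 1) [convergence]}

If one coordinate is constant, the other solves a scalar autonomous equation, so it is monotone and converges. Assume that neither is constant. Then $\bm{x}(t)\in(0,1)^2$, and each $\dot{x}_i$ has the sign of $-e_i$.

Consider a time at which some $e_i$ vanishes. Then $\dot{x}_i=0$, so \eqref{load} gives $\dot{e}_i=C_{ji}A_j\dot{x}_j$. This is non-zero. Otherwise either the whole system is at rest ($\dot{x}_j=0$), or $x_i$ is at rest in an equation that does not involve $x_j$ ($C_{ji}A_j=0$), and in both cases uniqueness makes $x_i$ constant. Since $\dot{x}_j$ and $e_j$ have opposite signs, at this time
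\begin{equation}\label{key}
\frac{d}{dt}(e_1e_2)=C_{ji}A_j\,\dot{x}_j\,e_j<0.
\end{equation}
A function with a negative derivative at each of its zeros has at most one zero, since it would have to approach the next one from below. Hence $e_1$ and $e_2$ eventually keep fixed signs. Thus $x_1$ and $x_2$ are eventually monotone and, being bounded, they converge. A periodic solution that converges is constant.

\textbf{Parts 2) and 3) [local controllability]}

Let $\bm{x}(0)\in(0,1)^2$. The limits exist by part 1). If $e_i(\infty)\neq0$, the logarithm in \eqref{logit} tends to $-\infty$ or $+\infty$, so that
\begin{equation}\label{rule}
\begin{aligned}
S_i(\infty)>T_i\;&\Longrightarrow\;x_i(\infty)=0,\\
S_i(\infty)<T_i\;&\Longrightarrow\;x_i(\infty)=1.
\end{aligned}
\end{equation}
Now let $T_1=T_2=T$, suppose that $x_i(\infty)=0$, and put $y=A_jx_j(\infty)$. The limiting loads are $C_{ji}y$ at node $i$ and $C_{jj}y$ at node $j$. By \eqref{rule}, the first is at least $T$. In particular $y>0$, so $x_j(\infty)>0$, and by \eqref{rule} the second is at most $T$. That is,
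\begin{equation}\label{chain}
C_{jj}\,y\;\leq\;T\;\leq\;(1-C_{jj})\,y.
\end{equation}
Since $0<y\leq A_j$, this gives $C_{jj}\leq\frac12$, which is excluded in part 2), and $(1-C_{jj})A_j\geq T$, which is excluded in part 3). In either part, therefore, $x_i(\infty)>0$ at both nodes, and \eqref{rule} gives $S_i(\infty)\leq T$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{exact}}\label{pf:exact}
\begin{IEEEproof}
Note that \eqref{rule} was derived for arbitrary thresholds.

\textbf{Necessity.} Suppose that $x_i(\infty)=0$ and $S_i(\infty)>T_i$, and again put $y=A_jx_j(\infty)$. Then $C_{ji}y>T_i$, so $x_j(\infty)>0$, and \eqref{rule} gives $C_{jj}y\leq T_j$. Thus
\begin{equation*}
\frac{C_{jj}\,y}{T_j}\leq 1<\frac{C_{ji}\,y}{T_i}.
\end{equation*}
Both inequalities in \eqref{crit} follow, because $0<y\leq A_j$.

\textbf{Sufficiency.} By \eqref{crit}, the number $c_0=T_i/(C_{ji}A_j)$ lies in $(0,1)$ and satisfies $C_{jj}A_jc_0<T_j$. We can therefore choose $c\in(c_0,1)$ and $\delta\in(0,1)$ such that
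\begin{equation}\label{side}
C_{jj}A_jc+C_{ij}A_i\delta<T_j.
\end{equation}
Consider the rectangle $Q=\{0<x_i\leq\delta,\ c\leq x_j<1\}$. Throughout $Q$ we have $S_i\geq C_{ji}A_jc>T_i$, and so $\dot{x}_i<0$. On its side $x_j=c$, \eqref{side} gives $S_j<T_j$, and so $\dot{x}_j>0$. The sides $x_i=0$ and $x_j=1$ are never reached. Hence a trajectory starting in $Q$ stays there. Its limit satisfies $S_i(\infty)\geq C_{ji}A_jc>T_i$, and \eqref{rule} gives $x_i(\infty)=0$.
\end{IEEEproof}

\end{document}
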